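# Why DDIM Miscounts Where DDPM Does Not: Sharp Error Thresholds for Partially Learned Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained diffusion models break structural constraints, such as an object count, more often under DDIM than under DDPM. We determine how well a constraint must be learned for each sampler to obey it. Suppose the score error is at most $\kappa$ times that of a model which ignores the constraint, except on a region holding at most $\delta$ of the noised data. Let $\kappa_\eta=\min(1,\eta^2)/(1+\eta^2)$. If $\kappa<\kappa_\eta$, the sampler with noise level $\eta$ hallucinates with probability $O(\delta^{1-\kappa/\kappa_\eta})$, uniformly over distributions, constraints and dimensions. The exponent is sharp, and above $\kappa_\eta$ the worst-case probability is one. The tolerance is thus $0$ for DDIM and reaches its maximum, $1/2$, only at DDPM. We also prove the gap for counting objects in $n$ slots. With the same network, DDPM miscounts with probability $\exp(-n^{\Omega(1)})$, while DDIM miscounts with probability tending to one.

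## 1. Introduction

A hallucination is a sample that violates a constraint satisfied by the data. Ashiq et al. (2026) asked why the deterministic sampler DDIM produces more of them than the stochastic sampler DDPM. For Gaussian mixtures, they showed that DDIM can linger near the midpoint between two modes, whereas noise lets DDPM leave.

Two parts of the question remain. First, their comparison is conditional on reaching the midpoint. As they point out, the two samplers have the same output law under the exact score, so a gap in rates has to come from score error. Second, the hallucinations in their image experiment, like those of Fu et al. (2025), are counting errors. An image with one sharp triangle too many is not a blend of two valid images. It suggests a network that has mastered local structure and learned a global rule only in part. This leads to our question:

> *How much of a constraint must a network learn before its sampler obeys it?*

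We measure the network's error against that of a *blind* model, which knows everything about the data except the constraint. We assume nothing about the network in regions that training data rarely reach. Our contributions are the following.

1. **We find the exact error tolerance of every noise level.** Below the threshold $\kappa_\eta$, the worst-case hallucination probability is $\delta^{1-\kappa/\kappa_\eta+o(1)}$, and above it the probability is one (Theorems 5.1 and 5.2). The upper bound needs no smoothness or separation, and the training loss may be arbitrarily large.
2. **We show that DDIM tolerates no relative error in the worst case, while DDPM tolerates the most.** Adding more noise than DDPM lowers the tolerance again.
3. **We prove an unconditional separation for counting.** For a network shrunk toward the blind model by any $\kappa\in[0.314,0.5)$, DDIM almost always outputs a sharp image with the wrong count, and DDPM almost never does (Theorem 4.3 and Corollary 5.3). Switching to DDPM late in sampling does not repair the error.

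## 2. Problem Setting

**Notation**: We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density on $\mathbb R$, and $\Phi(I)$ for the Gaussian measure of an interval $I$. The constant $C$ may change between lines.

**Diffusion Models**: For a law $p$ on $\mathbb R^d$, let $p_t=p*\mathcal N(0,tI)$ and $s_p=\nabla\log p_t$. The variance-preserving process takes this form after division by $\sqrt{\bar\alpha}$, with $t=(1-\bar\alpha)/\bar\alpha$. Given a learned score $\hat s$, the sampler with noise level $\eta\ge0$ runs in the clock $r=T-t$:

$$dX_r=\frac{1+\eta^2}{2}\,\hat s(X_r,T-r)\,dr+\eta\,dW_r,\qquad X_0\sim p_T. \tag{1}$$

DDIM is $\eta=0$ and DDPM is $\eta=1$. If $\hat s=s_p$, every $\eta$ gives the marginals $p_t$. We assume that $\hat s$ is measurable and, like any exact score, grows at most linearly in $x$ on each interval $t\ge t_0>0$. For $\eta=0$ we also take it to be locally Lipschitz in $x$.

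**Constraints**: Let $\nu$ be any law with finite second moment, called the blind model. Let $A$ be a Borel set of valid samples with $\nu(A)>0$. The data law is $p=\nu(\cdot\mid A)$. The sampler *hallucinates* unless $X_r$ converges to a point of $A$ as $r\to T$.

For counting, $\nu$ places objects independently and $A$ fixes their number. For mode interpolation, $\nu$ charges both the modes and the segments between them, and $A$ is the set of modes. We write

$$h=\frac{p_t}{\nu_t}\le\frac1{\nu(A)},\qquad g=s_\nu-s_p=-\nabla\log h,\qquad e=\hat s-s_p .$$

Thus $g$ is the error of the blind model and $e$ is the error of the network.

## 3. Related Work

**Diffusion Models**: Girsanov's theorem bounds the error of DDPM by the integrated score error (S. Chen et al., 2023). Giapitzakis et al. (2026) improve the dependence on the horizon under Poincaré-type conditions. Y. Cao et al. (2023) compare noise levels to leading order in a small error. These results are informative when the error is small, which we do not assume. Pidstrigach (2022) shows that DDPM has the correct support under a Novikov-type condition on the error. The last step of our upper bound uses the same absolute continuity argument.

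**Hallucinations in Diffusion Models**: Aithal et al. (2024) and Z. Chen (2025) link mode interpolation to score smoothing. Lu et al. (2025) and Kamb and Ganguli (2025) trace globally inconsistent samples to a bias toward local structure, which motivates our blind model. Wadhwa et al. (2026) model undercounting by spatial collisions, without sampler dynamics. We know of no earlier proof that DDIM and DDPM differ at counting.

**Guidance**: Shrinking the true score toward the blind score is formally guidance with weight below one. Guo et al. (2026) treat hard constraints through Doob's $h$-transform. R. Cao et al. (2026) prove that exact guidance of weight at least one reaches a convex support.

The work closest to ours is Li and Jiao (2025), who use the fact that $1/h$ is a martingale under exact DDPM. Our exit bound at $\eta=1$ is a short extension of their computation. That martingale is unavailable at other noise levels, and we replace it by a forward–backward decomposition in the manner of Lyons and Zheng (1988). Our worst-case examples build on Gaussian computations like those of Bradley and Nakkiran (2024).

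## 4. DDIM Hallucinations

We first state the error model. We then show that DDIM fails under it, both in the worst case and for a concrete counting task.

**Assumption 4.1 (Partially Learned Constraint).** For some $\kappa>0$ and $\delta\in(0,1)$,

$$|e(x,t)|\le\kappa\,|g(x,t)|\qquad\text{whenever } h(x,t)\ge\delta .$$

**Remark**: We call $\{h\ge\delta\}$ the *covered region*. Since $p_t(h<\delta)\le\delta$, noised training samples seldom fall outside it, and there the network is arbitrary. Inside it, the error may point in any direction. The blind model itself has $\kappa=1$.

Let $\mathcal H_\eta(\kappa,\delta)$ be the supremum of the hallucination probability over all $d,T,\nu,A$ and all $\hat s$ satisfying Assumption 4.1.

**Proposition 4.2 (DDIM Has No Error Tolerance).** For every $\kappa>0$ and $\delta\in(0,1)$, we have $\mathcal H_0(\kappa,\delta)=1$.

*Proof Sketch*: Take a single valid point and shrink its score slightly. DDIM then approaches the point more slowly than the covered region contracts. See Appendix B.2.

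We now turn to counting. An image has an even number $n$ of slots, each filled ($+1$) or empty ($-1$), and valid images have exactly half of them filled:

$$\nu=\mathrm{Unif}\{\pm1\}^n,\qquad A=\Big\{x\in\{\pm1\}^n:\sum_ix_i=0\Big\}.$$

With $\beta=\log(1/\delta)$, consider the network

$$\hat s=s_\nu+(1-\kappa)\,\chi(\log h)\,(s_p-s_\nu),\qquad \chi(y)=\min\{1,(2+y/\beta)_+\}. \tag{2}$$

On the covered region it equals $(1-\kappa)s_p+\kappa s_\nu$. This is the minimizer of the score matching loss with a ridge penalty toward the blind score. The network fades to the blind score as $h$ falls from $\delta$ to $\delta^2$. It is a locally Lipschitz gradient field and satisfies Assumption 4.1.

**Theorem 4.3 (DDIM Miscounts).** Let

$$\kappa_c=\frac{8\pi^2}{8\pi^2+\Gamma(1/4)^4}=0.3136\ldots$$

For every $\kappa\in(\kappa_c,1)$ there is $c>0$ with the following property. Let $T\ge1$ and $\exp(-n^c)\le\delta\le1/n$. With probability tending to one as $n\to\infty$, DDIM with the network (2) converges to a point of $\{\pm1\}^n$ whose count is wrong by at least $n^{0.49}$.

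*Proof Sketch*: Let $v$ be the average posterior variance of a slot, which falls from one toward zero during sampling. The undecided slots can absorb a count excess of about $\sqrt{nv}$. We derive a Volterra equation for the excess. It shows that an excess in the seed is damped no faster than $v^\lambda$, and that we can take $\lambda<1/2$ when $\kappa>\kappa_c$. The excess therefore outgrows what the undecided slots can absorb. The trajectory then leaves the covered region for good. The full proof is in Appendix B.3.

**Corollary 4.4 (Late Noise Does Not Repair the Count).** In the setting of Theorem 4.3, switch from DDIM to DDPM at any time $t\le1/\log n$. The hallucination probability still tends to one.

**Discussion**: Every slot of the DDIM output is exactly filled or empty, so this failure is not a mode interpolation. The error is almost as large as the $\sqrt n$ error of a model that knows nothing about the count. Corollary 4.4 also marks a limit of the hybrid sampler of Ashiq et al. (2026). Late noise can dislodge a sample from a midpoint, but here the damage is done earlier.

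## 5. DDPM Hallucinations

We now show that noise creates a positive tolerance, and we compute it. Define

$$\kappa_\eta=\frac{\min(1,\eta^2)}{1+\eta^2}.$$

**Theorem 5.1 (Error Threshold).** Let $\eta>0$, and suppose that Assumption 4.1 holds with $\kappa<\kappa_\eta$. Then

$$\mathbb P(\text{hallucination})\le C(\eta,\kappa)\,\delta^{\,1-\kappa/\kappa_\eta}.$$

The constant does not depend on $d$, $T$, $\nu$, $A$ or $\hat s$. For DDPM the bound is $\delta^{1-2\kappa}$. In particular, if $|e|\le\kappa|g|$ everywhere, the hallucination probability is zero.

*Proof Sketch*: Under DDPM, $\log h$ is a time-changed Brownian motion with drift at least $1/2-\kappa$, so it rarely falls to $\log\delta$. For $\eta\ne1$, its drift contains $\Delta\log h$, which we cannot control. We cancel this term by combining Itô's formula in the two directions of time. Hölder's inequality then splits the Girsanov density into a forward and a backward supermartingale. A crossing estimate controls the backward one at the exit time. The full proof is in Appendix B.1.

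**Theorem 5.2 (Sharpness).** Let $\eta>0$.

1. If $\kappa<\kappa_\eta$, then $\mathcal H_\eta(\kappa,\delta)=\delta^{\,1-\kappa/\kappa_\eta+o(1)}$ as $\delta\to0$.
2. If $\kappa>\kappa_\eta$, then $\mathcal H_\eta(\kappa,\delta)=1$ for every $\delta\in(0,1)$.

*Proof Sketch*: For $\eta\le1$, the extremal sampler lags behind a narrow valid mode. For $\eta>1$, it is pulled into a narrow invalid mode. See Appendix B.2.

Combining Theorems 4.3 and 5.1 gives the separation.

**Corollary 5.3 (Counting Gap).** Let $\kappa_c<\kappa<1/2$ and $\delta=\exp(-n^c)$. With the network (2),

$$\mathbb P_{\rm DDIM}(\text{hallucination})\to1,\qquad \mathbb P_{\rm DDPM}(\text{hallucination})\le\exp\big(-(1-2\kappa)n^c\big).$$

**Discussion**: Theorem 5.1 is not a small-loss statement. If $e=\kappa g$, the excess loss $\frac12\int_0^T\mathbb E_{p_t}|e|^2dt$ tends to $\kappa^2\log(1/\nu(A))$ as $T\to\infty$. This can grow linearly with the dimension, and yet DDPM never hallucinates when $\kappa<1/2$.

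The exponent is also stable under an additional error $f$ with $B=\int_0^T\sup_x|f|^2dt<\infty$. By Girsanov's theorem and Hölder's inequality, adding $f$ turns a probability $q$ into at most $q^{1-1/j}\exp\big((j-1)(1+\eta^2)^2B/8\eta^2\big)$, for any $j>1$.

## 6. Discussion

The family (1) gives one output law under the exact score, but its members need very different amounts of learning to respect a constraint. In the worst case, DDIM needs the whole constraint signal and DDPM needs just over half of it. Too little noise leaves the sampler lagging behind the valid set. Too much noise requires a drift strong enough to amplify any residual attraction to invalid samples. The two limits meet at $\eta=1$.

**Limitations and Future Work**: We work in continuous time and report no experiments. Assumption 4.1 is pointwise on the covered region, and we do not derive it from the training of a particular architecture. For counting, we prove that DDIM fails above $\kappa_c$. We do not prove that it succeeds below $\kappa_c$.

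## Appendix A. Helpful Lemmas

### General constraints

Fix $\eta>0$ and $R<T$. Let $P$ be the law of (1) with $\hat s=s_p$. Put $\ell=-\log h$, so that $\nabla\ell=g$, and write $\ell_r$ for its value along the path. Note that $\mathbb E\exp(\ell_0)=1$. Set

$$a=\frac{1+\eta^2}{2\eta},\qquad b=\frac{1-\eta^2}{2\eta},\qquad\text{so that } a^2-b^2=1 .$$

We use the time reversal theorem (Föllmer, 1986). Consider a diffusion with noise $\eta\,dW$, a drift $f$ of finite energy, and marginals $\varrho$ of finite entropy and second moment. Its reversal is a diffusion with the same noise level and drift $-f+\eta^2\nabla\log\varrho$.

This applies to $P$ on $[0,R]$, since $\mathbb E_{p_t}|s_p|^2\le d/t$. The reversed path has drift $\frac{\eta^2-1}2s_p$ and is driven by a Brownian motion $\bar W$. Let

$$N_r=\int_0^rg\cdot dW,\qquad I_r=\int_0^r|g|^2 .$$

Let $\bar N_r$ be the Itô integral of $g$ against $\bar W$ over the same piece of path, traversed from $r$ back to $0$.

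**Lemma A.1.** Under $P$, almost surely, for all $r\le R$,

$$\ell_r-\ell_0=aN_r+b\bar N_r-\tfrac12I_r .$$

*Proof.* Itô's formula in the two directions gives

$$\ell_r-\ell_0=\int_0^r\Big(\partial_r\ell+\tfrac{1+\eta^2}2s_p\cdot g+\tfrac{\eta^2}2\Delta\ell\Big)+\eta N_r,$$

$$\ell_0-\ell_r=\int_0^r\Big(-\partial_r\ell+\tfrac{\eta^2-1}2s_p\cdot g+\tfrac{\eta^2}2\Delta\ell\Big)+\eta\bar N_r .$$

Multiply these by $a/\eta$ and $b/\eta$, respectively, and add. The left side becomes $\ell_r-\ell_0$, and the integrand becomes $\partial_r\ell+s_p\cdot g+\frac12\Delta\ell$. The heat equations for $p_t$ and $\nu_t$ give

$$-\partial_r\ell=\tfrac12\big(\Delta\ell+|s_\nu|^2-|s_p|^2\big),$$

so this integrand equals $-|g|^2/2$. ∎

**Lemma A.2.** Let $\tau=\inf\{r:\ell_r\ge\beta\}$. For $k\in\mathbb R$, let $\bar{\mathcal E}_r=\exp(k\bar N_r-k^2I_r/2)$. Then

$$\mathbb E_P[\bar{\mathcal E}_\tau;\ \tau\le R]\le C(\eta,k)\exp(-\beta).$$

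*Proof.* Call $\{|\ell-\beta|\le1\}$ the strip. Let $N^\circ,\bar N^\circ,I^\circ$ be the three integrals with $g$ set to zero outside it.

*Time in the strip.* We claim that $\mathbb E_PI_R^\circ\le C\exp(-\beta)$. This expectation depends only on the marginals, so we may compute it at $\eta=1$. There $Y=\exp(\ell-\beta)$ is a positive local martingale with $d\langle Y\rangle=Y^2dI$. Itô's formula for $1-\exp(-Y)$ and localization give

$$\tfrac12\,\mathbb E\int_0^RY^2\exp(-Y)\,dI\le\mathbb EY_0=\exp(-\beta).$$

The claim follows because $Y^2\exp(-Y)$ is bounded below on the strip.

*Episodes.* Traverse the path from $R$ back to $0$. Start an episode when $\ell=\beta$. End it when either $\ell$ or $\log\bar{\mathcal E}$ has changed by $1$. Start the next episode at the first time from then on with $\ell=\beta$. All of these are stopping times of the reversed path.

Given the reversed path up to the start $r_j$ of an episode, $\bar{\mathcal E}_{r_j}$ has conditional mean at most one, since it is a stochastic exponential over the remaining path. If $\ell_\tau=\beta$, then $\tau$ lies in some episode $j$, and $\bar{\mathcal E}_\tau\le3\bar{\mathcal E}_{r_j}$. Otherwise $\tau=0$ and $\bar{\mathcal E}_\tau=1$. Hence

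$$\mathbb E_P[\bar{\mathcal E}_\tau;\ \tau\le R]\le P(\ell_0>\beta)+3\,\mathbb E_P[\text{number of episodes}].$$

The first term is at most $\exp(-\beta)$. An unfinished episode requires $\ell_0\ge\beta-1$, which has probability at most $\exp(1-\beta)$.

A finished episode stays in the strip. By Lemma A.1, one of $N^\circ,\bar N^\circ,I^\circ$ therefore changes over it by at least some $c_0(\eta,k)>0$. For a continuous martingale $M$, the number of non-overlapping intervals with such an increment is at most the number of its successive moves of size $c_0/2$. That number has mean at most $4\mathbb E\langle M\rangle/c_0^2$. Apply this to $N^\circ$ forward and to $\bar N^\circ$ backward. The mean number of finished episodes is at most $(8c_0^{-2}+c_0^{-1})\,\mathbb E_PI_R^\circ$. ∎

### The counting model

Given $x$ at time $t$, the blind posterior consists of independent signs with means $\phi_i=\tanh(x_i/t)$. Let $S$ be their sum. Its mean is $M=\sum\phi_i$ and its variance is $V=\sum(1-\phi_i^2)$. Then $h=\mathbb P(S=0)/\nu(A)$. Let $m_i$ be the mean of the $i$-th sign given $S=0$, so that $g_i=(\phi_i-m_i)/t$.

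**Lemma A.3.** We always have

$$h\le C\sqrt{n/V},\qquad h\le C\sqrt n\,\exp\Big(-\frac{M^2}{2V+2|M|}\Big). \tag{3}$$

If $V\ge C$ and $|M|\le V/C$, then

$$\log h=\frac12\log\frac nV-\frac{M^2}{2V}+O\Big(\frac{1+|M|}V+\frac{|M|^3}{V^2}\Big),$$

$$m_i-\phi_i=-(1-\phi_i^2)\frac MV+O\Big(\frac1V+\frac{M^2}{V^2}\Big).$$

*Proof.* For any sum of independent signs and any $j$ of the right parity,

$$\mathbb P(S=j)=\frac1\pi\int_{-\pi/2}^{\pi/2}\mathbb E\exp(i\xi(S-j))\,d\xi,\qquad|\mathbb E\exp(i\xi S)|\le\exp\big(-\tfrac V2\sin^2\xi\big).$$

Thus $\mathbb P(S=j)\le C/\sqrt V$. Near zero the integrand is

$$\exp\big(i(M-j)\xi-V\xi^2/2+ic_3\xi^3+O(V\xi^4)\big),$$

with a real $c_3=O(V)$. Taking real parts shows that

$$\mathbb P(S=j)=\sqrt{2/(\pi V)}\,\big(1+O(1/V)\big)\qquad\text{if }|j-M|\le2. \tag{4}$$

In particular $\nu(A)=\sqrt{2/(\pi n)}\,(1+O(1/n))$. Together with Bernstein's inequality, these facts give (3).

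Next, tilt the law by $\exp(-yS)$ so that $S$ has mean zero. The tilt multiplies each variance by $\exp(O(|y|))$. Hence $y=M/V+O(M^2/V^2)$, and

$$\log\mathbb E\exp(-yS)=-\frac{M^2}{2V}+O\Big(\frac{|M|^3}{V^2}\Big).$$

Applying (4) to the tilted law gives the formula for $\log h$. Tilting does not change the law given $S=0$. Applying (4) to the tilted sum, with and without its $i$-th term, gives $m_i=\tanh(x_i/t-y)+O(1/V)$. A Taylor expansion in $y$ finishes the proof. ∎

Put $\theta=1-\kappa$, $u=t^{-1/2}$ and $w=ux$. From now on, dots denote derivatives in $u$. DDIM with the network (2) reads

$$\dot w_i=\tanh(uw_i)+\theta\,\chi(\log h)\,(m_i-\phi_i). \tag{5}$$

Let $F_u$ be the blind flow, defined by $\dot F_u=\tanh(uF_u)$ and $F_0(\zeta)=\zeta$. It carries $\mathcal N(0,1)$ to the density

$$\varrho_u(w)=\varphi(w)\exp(-u^2/2)\cosh(uw).$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\varphi)$, and let primes denote derivatives in $\zeta$. Define

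$$\phi_u=\tanh(uF_u),\qquad v_u=1-\langle\phi_u,\phi_u\rangle,\qquad k_u=\frac{1-\phi_u^2}{F_u'},\qquad K(u,\sigma)=\langle\phi_u',k_\sigma\rangle .$$

**Lemma A.4.**

1. For $u>0$, $\phi_u$ is odd and increases from $-1$ to $1$, and $\dot\phi_u(\zeta)$ has the sign of $\zeta$. Also $F_u'\ge1$, and $\phi_u$ and $k_u$ are $\exp(C(1+u^2))$-Lipschitz.
2. The function $v_u\exp(u^2/2)$ is decreasing and of order $1/(1+u)$. Moreover $-\dot v_u/v_u\sim u$ as $u\to\infty$.
3. We have $K(u,\sigma)=\langle\phi_u,\dot\phi_\sigma\rangle$ and $0\le K(u,\sigma)\le C(1+\sigma)v_\sigma$.
4. For $0<\lambda<1$, the limit
$$\Lambda(\lambda)=\lim_{u\to\infty}\frac1{uv_u^\lambda}\int_1^u\langle\dot\phi_u,\dot\phi_\sigma\rangle\,v_\sigma^{\lambda-1}\,d\sigma$$
exists and is continuous in $\lambda$, and $\Lambda(1/2)=4\pi^2/\Gamma(1/4)^4$.

*Proof.* Write $w=F_u(\zeta)$. Items 1 and 2 follow from the formulas

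$$\log F_u'=\int_0^u\sigma(1-\phi_\sigma^2)\,d\sigma,\qquad\dot\phi_u=\operatorname{sech}^2(uw)\,\big(w+u\tanh(uw)\big),$$

$$v_u=\exp(-u^2/2)\int\varphi(w)\operatorname{sech}(uw)\,dw .$$

Since $\varphi(\zeta)=\varrho_u(w)F_u'(\zeta)$, we have

$$\varphi(\zeta)k_u(\zeta)=\exp(-u^2/2)\,\varphi(w)\operatorname{sech}(uw).$$

Differentiating gives $-(\varphi k_u)'=\varphi\dot\phi_u$. Integration by parts and the bound $K(u,\sigma)\le2\sup\varphi k_\sigma$ prove item 3.

For item 4, let $\omega_u=\varphi(u)/u$, so that $v_u\sim\pi\omega_u$. Use the variables $y=uw$ and

$$z=\frac1{\omega_u}\int_0^\zeta\varphi=\int_0^y\exp\Big(-\frac{\xi^2}{2u^2}\Big)\cosh\xi\,d\xi .$$

Write $\dot\phi_u/u=\operatorname{sech}^2y\,(\tanh y+y/u^2)$ as $f_u(z)$, extended by zero. We have $z\to\sinh y$ as $u\to\infty$, and $|z|\le|\sinh y|$ always. Therefore $f_u(z)\to f(z)=z(1+z^2)^{-3/2}$ locally uniformly, and $|f_u(z)|\le C(1+|z|)^{-3/2}$ for $u\ge1$. Furthermore,

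$$\langle\dot\phi_u,\dot\phi_\sigma\rangle=u\sigma\omega_u\int f_u(z)\,f_\sigma(z\omega_u/\omega_\sigma)\,dz .$$

Substitute $\rho=\exp(-(u^2-\sigma^2)/2)$, so that $\sigma\,d\sigma=d\rho/\rho$. By item 2, $v_u/v_\sigma\le\rho$, so the normalized integrand is at most $C\rho^{-\lambda}$. For fixed $\rho$, both $v_u/v_\sigma$ and $\omega_u/\omega_\sigma$ tend to $\rho$. Dominated convergence gives

$$\Lambda(\lambda)=\frac2\pi\int_0^1\!\!\int_0^\infty\rho^{-\lambda}f(z)f(\rho z)\,dz\,d\rho,$$

which is continuous in $\lambda$. At $\lambda=1/2$ the integrand is symmetric in the variables $z$ and $\rho z$. Hence

$$\Lambda(\tfrac12)=\frac1\pi\Big(\int_0^\infty\frac{f(z)}{\sqrt z}\,dz\Big)^2=\frac1{4\pi}\Big(\frac{\Gamma(3/4)^2}{\Gamma(3/2)}\Big)^2=\frac{4\pi^2}{\Gamma(1/4)^4}.\qquad∎$$

Call $\zeta\in\mathbb R^n$ *regular* if every interval $I$ satisfies

$$\big|\#\{i:\zeta_i\in I\}-n\Phi(I)\big|\le(\log n)^2\big(1+\sqrt{n\Phi(I)}\big).$$

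A standard Gaussian vector is regular with probability $1-o(1/n)$. This follows from Bernstein's inequality and a union bound over intervals whose endpoints are quantiles of order $j/n$.

Fix a small $\varepsilon>0$. Define $U$ by $v_U=n^{-\varepsilon}$, so that $U^2\le2\varepsilon\log n$. Suppose that $\log n\le\beta\le n^\varepsilon$. We write $O_*(n^j)$ for a quantity bounded by $n^{j+C\varepsilon}$ for large $n$, with $C$ absolute. For $u\le U$, set

$$G_u(\mu)=\mu\,\chi\Big(\frac12\log\frac1{v_u}-\frac{\mu^2}{2v_u}\Big).$$

This function vanishes when $\mu^2\ge5\beta v_u$. Consequently

$$|G_u|\le\sqrt{5\beta v_u},\qquad-5\le\partial_\mu G_u\le1. \tag{6}$$

**Lemma A.5.** Let $\zeta$ be regular. Start at $w_i=F_{u_*}(\zeta_i)$ at a time $u_*\le U$. Follow (5) until time $U$, and the blind flow afterwards. Put $\mu(u)=M/\sqrt n$ and $\mu^0(u)=n^{-1/2}\sum_i\phi_u(\zeta_i)$. Then $V=nv_u+O_*(n^{1/2})$ for $u\le U$. Uniformly over all $u\ge u_*$,

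$$\mu(u)=\mu^0(u)-\theta\int_{u_*}^{u\wedge U}K(u,\sigma)\frac{G_\sigma(\mu(\sigma))}{v_\sigma}\,d\sigma+O_*(n^{-1/4}). \tag{7}$$

*Proof.* We begin with an estimate in the style of Bahadur (1966). Suppose that $\tilde\zeta_i=\zeta_i+D(\zeta_i)+O_*(n^{-1})$, where $D$ and its Lipschitz constant are $O_*(n^{-1/2})$. For each $z$, the conditions $\tilde\zeta_i>z$ and $\zeta_i>z-D(z)$ agree unless $\zeta_i$ lies in an interval of length $O_*(n^{-1})$. Regularity then gives

$$\#\{\tilde\zeta_i>z\}-\#\{\zeta_i>z\}=n\varphi(z)D(z)+O_*(n^{1/4}).$$

Integrate against $\phi_u'(z)\,dz$, which has mass $2$. Uniformly in $u$, we obtain

$$\sum_i\phi_u(\tilde\zeta_i)-\sum_i\phi_u(\zeta_i)=n\langle\phi_u',D\rangle+O_*(n^{1/4}). \tag{8}$$

Now let $\tilde\zeta_i(u)=F_u^{-1}(w_i(u))$. It is constant after $U$. Before $U$, its velocity is $\theta\chi(\log h)(m_i-\phi_i)/F_u'(\tilde\zeta_i)$.

By (3), both $\chi(\log h)$ and $G_u(\mu)$ vanish unless $|M|\le C\sqrt{n\beta}$. As long as $V\ge nv_U/2$, Lemma A.3 therefore bounds the velocity, and hence the displacement, by $O_*(n^{-1/2})$. The function $1-\phi_u^2$ has total variation $2$ and Lipschitz constant $O_*(1)$. With regularity, this gives $V=nv_u+O_*(n^{1/2})$. By continuity, $V\ge nv_U/2$ thus holds up to time $U$.

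Inserting this estimate of $V$ into Lemma A.3 shows that the velocity is

$$-\frac\theta{\sqrt n}\,k_u(\zeta_i)\,\frac{G_u(\mu(u))}{v_u}+O_*(n^{-1}).$$

Here we used the Lipschitz bound on $k_u$ to replace $\tilde\zeta_i$ by $\zeta_i$. Integrate in time and apply (8). ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 5.1

Let $Q$ be the law of the learned sampler. Put $\beta=\log(1/\delta)$ and $\gamma=1-\kappa/\kappa_\eta$, and let $\tau$ be as in Lemma A.2. Because the drifts grow at most linearly, Girsanov's theorem applies on $[0,R]$. The density of $Q$ with respect to $P$ up to time $r$ is

$$Z_r=\exp\Big(a\int_0^re\cdot dW-\frac{a^2}2\int_0^r|e|^2\Big).$$

**Step 1: A pathwise inequality.** Take $\lambda>0$ and $\omega\in(0,1)$ with $\omega(1+\lambda)\le1$. Let $\mathcal E$ be $\exp\big(\frac{\lambda\omega}{1-\omega}\ell_0\big)$ times the stochastic exponential of

$$\frac a{1-\omega}\int(e+\lambda\omega g)\cdot dW .$$

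It is a positive $P$-supermartingale. Since $\lambda\omega\le1-\omega$, Jensen's inequality gives $\mathbb E_P\mathcal E_0\le1$. Let $\bar{\mathcal E}$ be as in Lemma A.2, with $k=\lambda b$.

By Lemma A.1, the stochastic integrals cancel in the following ratio:

$$\log\frac{\mathcal E_r^{1-\omega}\,\bar{\mathcal E}_r^{\,\omega}}{Z_r\exp(\lambda\omega\ell_r)}=\frac12\int_0^r\Big(a^2|e|^2+\lambda\omega|g|^2-\frac{a^2|e+\lambda\omega g|^2}{1-\omega}-\omega\lambda^2b^2|g|^2\Big).$$

Using $a^2-b^2=1$, the right side equals

$$\frac\omega2\int_0^r\Big(\lambda(1+\lambda)|g|^2-\frac{a^2}{1-\omega}|e+\lambda g|^2\Big).$$

Before $\tau$ we have $|e+\lambda g|\le(\kappa+\lambda)|g|$. Therefore, for $r\le\tau\wedge R$,

$$Z_r\exp(\lambda\omega\ell_r+\epsilon I_r)\le\mathcal E_r^{1-\omega}\,\bar{\mathcal E}_r^{\,\omega},\qquad\epsilon=\frac\omega2\Big(\lambda(1+\lambda)-\frac{a^2(\kappa+\lambda)^2}{1-\omega}\Big). \tag{9}$$

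**Step 2: Exit is unlikely.** First let $\eta\ne1$ and put $j=\min(\eta^2,\eta^{-2})$. Then $a^2=(1+j)^2/4j$ and $\kappa=(1-\gamma)j/(1+j)$. Choose

$$\lambda=\frac{(1-\gamma)j}{1-j},\qquad\omega=\frac\gamma{1+\lambda}.$$

Both $(1-\omega)\lambda(1+\lambda)$ and $a^2(\kappa+\lambda)^2$ equal $(1-\gamma)^2j/(1-j)^2$, so $\epsilon=0$. Apply (9) at $\tau$, then Hölder's inequality and Lemma A.2:

$$Q(\tau\le R)=\mathbb E_P[Z_\tau;\tau\le R]\le\delta^{\lambda\omega}\big(\mathbb E_P[\bar{\mathcal E}_\tau;\tau\le R]\big)^\omega\le C\delta^{\lambda\omega+\omega}=C\delta^\gamma .$$

For $\eta=1$ we have $\gamma=1-2\kappa$. Under $Q$, the process $\ell$ has drift $e\cdot g-|g|^2/2\le-\gamma|g|^2/2$ until $\tau$, and its quadratic variation is $I$. Thus $\exp(\gamma\ell_{r\wedge\tau})$ is a supermartingale with initial mean at most one. This gives $Q(\tau\le R)\le\delta^\gamma$.

In both cases, let $R\to T$.

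**Step 3: Paths that never exit are valid.** Choose the parameters so that $\epsilon>0$. For $\eta\ne1$, decrease $\omega$ slightly. For $\eta=1$, take $\lambda>\kappa^2/(1-2\kappa)$ and $\omega$ small. We have $\ell\ge\log\nu(A)$ and $\mathbb E_P\bar{\mathcal E}_R\le1$. So (9) at time $R$ and Hölder's inequality give

$$\mathbb E_Q[\exp(\epsilon I_R);\ \tau>R]\le\nu(A)^{-\lambda\omega}\qquad\text{for every }R<T .$$

It follows that $\int_0^T|e|^2<\infty$ for $Q$-almost every path that never exits.

Now switch the error off when its energy first reaches an integer $L$. By Novikov's criterion, the resulting law is equivalent to $P$ on all of $[0,T)$. It agrees with $Q$ on paths whose energy stays below $L$. Taking the union over $L$ shows that $Q$, restricted to paths that never exit, is absolutely continuous with respect to $P$.

Under $P$ the path converges almost surely, since $\int_0^T\mathbb E_{p_t}|s_p|\,dt\le2\sqrt{dT}$. Its limit has law $p$ and so lies in $A$. Hence the hallucination probability is at most the exit probability. The last assertion of the theorem follows by letting $\delta\to0$. ∎

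### B.2 Proof of Theorem 5.2 and Proposition 4.2

The upper bound is Theorem 5.1. For the lower bounds we may assume $\kappa\le1$. We take $d=T=1$ and follow $z=X/\sqrt t$ in the clock $\log(1/t)$.

**Case $0\le\eta\le1$.** Let $\nu$ be the mixture of a point mass at $0$, with weight $\alpha\le1/2$, and $\mathcal N(0,\varsigma^2)$. Let $A=\{0\}$. Then

$$g=\mathsf w\,\frac{\varsigma^2}{\varsigma^2+t}\cdot\frac xt,$$

where $\mathsf w$ is the posterior weight of the Gaussian component. As $\alpha\to0$, $\mathsf w\to1$ uniformly on $t\ge t_0$.

Fix $0<\kappa'<\kappa$, and set $\hat s=-(1-\kappa')x/t$ for $t\ge t_0$. This satisfies Assumption 4.1 when $\varsigma$ is large and $\alpha$ is small. The process $z$ is centered Gaussian, and its variance solves

$$\Sigma'=-\vartheta\Sigma+\eta^2,\qquad\Sigma(0)=1,\qquad\vartheta=\eta^2-(1+\eta^2)\kappa' .$$

For $t\le t_0$, comparing Gaussian densities shows that the covered region lies in $|x|\le\sqrt{t_0}\,z_0$, where

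$$z_0^2=(1+\varsigma^{-2})\Big(2\beta+\log\frac{4(\varsigma^2+1)}{t_0}\Big).$$

For $t<t_0$, let $\hat s=s_p$ on this interval and $\hat s=0$ for $|x|\ge\sqrt{t_0}(z_0+1)$, with linear interpolation in between. The output is invalid if $|z|\ge z_0+1+L$ at time $t_0$ and the remaining noise stays below $L\sqrt{t_0}$. The second event is independent of the first. Its probability is positive, depends only on $L$ and $\eta$, and tends to one as $L\to\infty$.

If $\kappa<\kappa_\eta$, take $L=1$ and let $\delta\to0$. The hallucination probability is at least $\delta^{(1+\varsigma^{-2})/\Sigma+o(1)}$, with $\Sigma$ evaluated at $t_0$. As $t_0\to0$, we have $1/\Sigma\to\vartheta/\eta^2=1-\kappa'/\kappa_\eta$. Letting $\varsigma\to\infty$ and $\kappa'\to\kappa$ gives the claimed exponent.

If $\kappa>\kappa_\eta$, choose $\kappa'>\kappa_\eta$, so that $\vartheta<0$. Then $\Sigma\ge t_0^{\vartheta}$, while $z_0^2=O(\log(1/t_0))$. Letting $t_0\to0$ and then $L\to\infty$ makes the hallucination probability tend to one. At $\eta=0$ this is Proposition 4.2.

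**Case $\eta>1$.** Let $\nu$ be the mixture of $\mathcal N(0,1)$, with weight $\alpha\le1/2$, and a point mass at $0$. Let $A=\mathbb R\setminus\{0\}$ and $t_0=\frac14\delta^2\exp(-L^2)$.

For $t\ge t_0$, set $\hat s=s_p+\kappa g$. As $\alpha\to0$, this field converges locally uniformly, with uniform linear growth, to

$$-\Big(\frac{1-\kappa}{1+t}+\frac\kappa t\Big)x .$$

So the law of $z$ at $t_0$ converges to a centered Gaussian. Its variance obeys $\Sigma'\le\gamma\Sigma+\eta^2$ and $\Sigma(0)=2$, where $\gamma=1-\kappa/\kappa_\eta$. Thus $\Sigma\le Ct_0^{-\gamma}$ if $\gamma>0$, and $\Sigma\le C$ if $\gamma<0$. In the first case, the event $|z|\le L/2$ has limiting probability at least $c(L)\delta^\gamma$. In the second case, its probability tends to one as $L\to\infty$.

For $t<t_0$, set $\hat s=s_p$ on the covered region and $\hat s=-x/t$ outside it. The set $\{z^2<L^2+\log(t_0/t)\}$ is not covered, and on it $z$ is an Ornstein–Uhlenbeck process. Such a process almost surely grows more slowly than the square root of its clock. Started from $|z|\le L/2$, it therefore stays in this set forever with probability tending to one as $L\to\infty$. On that event $X\to0\notin A$. This proves both lower bounds. ∎

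### B.3 Proof of Theorem 4.3

The condition $\kappa>\kappa_c$ is equivalent to $\theta\big(\frac12+\Lambda(\frac12)\big)<\frac12$. By continuity, there is $\lambda\in(0,\frac12)$ with $\theta\big(\frac12+\Lambda(\lambda)\big)<\lambda$. Define the positive operator

$$\mathcal Kf(u)=-\frac{\dot v_u}{2v_u}f(u)+\int_{u_1}^u\langle\dot\phi_u,\dot\phi_\sigma\rangle\frac{f(\sigma)}{v_\sigma}\,d\sigma .$$

By Lemma A.4, we can fix a constant $u_1\ge1$ such that $Y=v^\lambda$ satisfies

$$\dot Y\le-\theta\,\mathcal KY\qquad\text{on }[u_1,\infty). \tag{10}$$

Take $\varepsilon\le0.01$ small enough that every $O_*(n^{-1/4})$ term below is $o(n^{-\varepsilon})$. Set

$$c=\frac\varepsilon2\Big(\frac12-\lambda\Big),\qquad L=n^{-c}v_U^\lambda=n^c\sqrt{v_U}.$$

**Step 1: Reduction to Gaussian seeds at time $u_1$.** Let $q_t$ be the density of the sampler. We show that $q_t/\nu_t$ at time $u_1$ is tight under the sampler's law.

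The sampler starts at $u_0=T^{-1/2}\le1$. Under $\nu_T$, the seed $\zeta=F_{u_0}^{-1}(w)$ is standard Gaussian. On regular seeds, (3) gives $h\le C$ at time $T$, and $h\le C\sqrt n$ always. Hence $p_T(E)\le C\nu_T(E)+o(1)$ for every event $E$.

Under $\nu_T$ we have

$$\mathbb E\sup_{u\le u_1}|\mu^0(u)|\le\int_0^{u_1}\langle\dot\phi_u,\dot\phi_u\rangle^{1/2}du<\infty .$$

So this supremum is tight under $p_T$ as well. By (7), the bound $|G_\sigma(\mu)|\le|\mu|$ and Grönwall's inequality, $\sup_{[u_0,u_1]}|\mu|$ is tight. Lemma A.3 then gives tightness on this interval of $\sup|\log h|$ and of

$$\int|g|^2dt=\int2u\sum_i(m_i-\phi_i)^2\,du .$$

Since $\delta\le1/n$, the trajectory stays in $\{h>\delta\}$ until $u_1$ with probability tending to one.

In that region, write $\mathcal L=\Delta+s_\nu\cdot\nabla$. Liouville's formula and the heat equation give, along the trajectory,

$$\frac d{dr}\log\frac{q_t}{\nu_t}=-\frac\theta2\mathcal L\log h,\qquad\frac d{dr}\log h=-\frac12\mathcal L\log h-\frac\kappa2|g|^2 .$$

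Writing $h_t$ for the value of $h$ on the trajectory at time $t$, we get

$$\frac{q_t}{\nu_t}=h_T^{\kappa}\,h_t^{\theta}\exp\Big(\frac{\kappa\theta}2\int_t^T|g|^2\Big).$$

The same weight appears in the correctors of Skreta et al. (2025). The right side is tight. Therefore any event at time $u_1$ with $\nu_t$-probability $o(1)$ also has $q_t$-probability $o(1)$.

We may thus start the sampler at $u_1$ from $w_i=F_{u_1}(\zeta_i)$, with $\zeta$ standard Gaussian.

**Step 2: The count excess survives until $U$.** We show that $|\mu(U)|>L$ with probability tending to one.

Let $\zeta$ and $\zeta+\xi\mathbf 1/\sqrt n$ both be regular, with $0<\xi\le\log n$. Let $\Delta(u)$ be the difference between their values of $\mu(u)$. Put $\psi(u)=\langle\phi_u',1\rangle=\langle\phi_u,\mathrm{id}\rangle$. By Lemma A.4, $\psi>0$ and $\dot\psi>0$. By (6), (7) and (8), for $u\le U$,

$$\Delta(u)=\xi\psi(u)-\int_{u_1}^uK(u,\sigma)\frac{\vartheta(\sigma)\Delta(\sigma)}{v_\sigma}\,d\sigma+O_*(n^{-1/4}),$$

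for a measurable function $\vartheta$ with values in $[-5,\theta]$.

Let $\Delta_0$ solve this equation with $\xi=1$ and no error term. The kernel is bounded by $C(1+\sigma)$, and $U^2\le2\varepsilon\log n$. So Grönwall's inequality gives $\Delta=\xi\Delta_0+O_*(n^{-1/4})$. Since $K(u,u)=-\dot v_u/2$, differentiation gives

$$\dot\Delta_0=\dot\psi-\mathcal K(\vartheta\Delta_0)\qquad\text{almost everywhere}.$$

We claim that $f=\Delta_0/Y$ is nondecreasing. It starts positive. As long as it stays positive, (10) implies

$$Y\dot f\ge\dot\psi-\theta\Big(\max_{[u_1,u]}f-f(u)\Big)\mathcal KY .$$

Suppose that $f$ is nondecreasing up to some time. By continuity, the right side is then positive for a short while afterwards, so $f$ continues to increase. This proves the claim, and hence

$$\Delta_0(U)\ge\psi(u_1)\,v_U^\lambda .$$

It follows that $\Delta(U)>2L$ whenever $\xi\ge4n^{-c}/\psi(u_1)$.

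Consider the regular seeds with $|\mu(U)|\le L$ and $|\sum_i\zeta_i|\le\frac12\sqrt n\log n$. We have shown that they meet each line parallel to $\mathbf 1$ in a set of diameter $O(n^{-c})$. Their Gaussian measure is therefore $O(n^{-c})$. The seeds that are irregular or violate the bound on the sum have measure $o(1)$.

**Step 3: The excess is never repaired.** Take a regular seed with $|\mu(U)|>L$, and continue by the blind flow after $U$. We bound the change of each term in (7).

For the free term, oddness of $\phi_u$ gives

$$\sum_i(\operatorname{sgn}-\phi_u)(\zeta_i)=\int_0^\infty\big(\#\{0<\zeta_i<z\}-\#\{-z<\zeta_i<0\}\big)\,\phi_u'(z)\,dz .$$

We have $\int_0^\infty\Phi((0,z))\,\phi_u'(z)\,dz\le v_u$. By regularity and Jensen's inequality, the sum is at most $2(\log n)^2(1+\sqrt{nv_u})$ in absolute value. Thus $|\mu^0(u)-\mu^0(U)|\le C(\log n)^2\sqrt{v_U}$ for $u\ge U$.

By (6) and Lemma A.4 with exponent $1/2$, the integral term changes after $U$ by at most

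$$\sqrt{5\beta}\int_U^\infty\!\!\int_{u_1}^U\langle\dot\phi_u,\dot\phi_\sigma\rangle\,v_\sigma^{-1/2}\,d\sigma\,du\le C\sqrt\beta\int_U^\infty u\sqrt{v_u}\,du\le C\sqrt{\beta v_U}.$$

Since $\beta\le n^c$, both changes are $o(L)$. Hence $|M|\ge\sqrt n\,L/2$ for all $u\ge U$. The blind flow decreases $V$, so $V\le2nv_U$ as well. Now (3) gives

$$h\le C\sqrt n\,\exp(-n^{2c}/32)=o(\delta^2)\qquad\text{for all }u\ge U. \tag{11}$$

The network (2) is therefore blind along the whole continuation. By uniqueness, the continuation is the DDIM trajectory.

The law at time $U$ has a density, so almost surely no coordinate is zero. The blind flow sends each $x_i=w_i/u$ to its sign. The output thus lies in $\{\pm1\}^n$, and its count is wrong by

$$\tfrac12\lim_{u\to\infty}|M|\ge\tfrac14\sqrt n\,L\ge n^{0.49}.\qquad∎$$

### B.4 Proof of Corollary 4.4

Since $U^2\le\log n$, the switch occurs after time $U$. With probability tending to one, (11) holds at that moment. Until $h$ returns to $\delta^2$, the sampler coincides with exact DDPM for $\nu$.

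Under that process, $\nu(A)h$ is the conditional probability of ending in $A$, so $h$ is a nonnegative martingale. It starts at $o(\delta^2)$. Hence it reaches $\delta^2$ with probability $o(1)$, and the process ends in $A$ with probability $o(1)$. ∎
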